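\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A Dimension-Free Lévy Modulus and the Gaussian Detection Boundary\\ for Multiple Changes under Arbitrary Cross-Sectional Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the scales of a maximum-norm scan should be weighted in high dimensions, and how large changes must be before all of them can be found. Both answers are given by the expected maximum norm $w(m)$ of $m$ independent Gaussian vectors with the covariance $\Sigma$ of the noise, scaled to have largest variance one. First, the modulus of continuity of a Brownian motion with covariance $\Sigma$ is $\sqrt h\,\{w(\lfloor 1/h\rfloor)+\mathcal O_P(1)\}$, uniformly in $h$, in $\Sigma$ and in the dimension. Second, for $N$ independent Gaussian vectors, consider reporting an interval and a direction for every large componentwise mean change, at a global error level. In the worst case over all signals, the boundary for jumps of size $\Delta$ and separation $\delta$ is $\Delta\sqrt{\delta/2}=2w(\lfloor N/(2\delta)\rfloor)$, up to an additive constant that depends only on the error probabilities. The lower bound holds for each $\Sigma$ and for all procedures. Without directions, we determine the boundary up to a factor two. For i.i.d.\ subgaussian noise with unknown covariance, a bootstrap scan attains the boundary to first order if the scale is not too short and the signal not too rough. Its sequential version has logarithmic detection delays in open-ended monitoring.
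\end{abstract}

\section{Introduction}

In this paper, we study the limits of simultaneous change point inference for independent random vectors $X_1,\ldots,X_N\in\R^d$ whose components are arbitrarily correlated. Our starting point is the work of Bastian, Tieplova, Dörnemann and Kutta \cite{BTDK}. There, each component has its own piecewise constant mean. The analyst reports intervals, each attached to a component, and with probability $1-\alpha$ all of them should contain a change. The intervals are found by comparing the components of the contrasts
\begin{equation}\label{e:gamma}
\gamma(n,h):=\frac{1}{\sqrt{2h}}\Big(\sum_{i=n+1}^{n+h}X_i-\sum_{i=n-h+1}^{n}X_i\Big),\qquad h\le n\le N-h,
\end{equation}
with thresholds $t_h$ that depend on the scale $h$.

The power of such a method is decided by the profile $h\mapsto t_h$. In \cite{BTDK}, the profile is fixed in advance. It is $q(N/h)^{1/2-\beta}$ with $\beta<1/2$ or, for polynomially growing $d$, it is $q\log^\beta(eN/h)$ with $\beta>1/2$. Only the factor $q$ is adapted to the noise covariance $\Sigma$. The authors remark that the null distribution behaves very differently for independent components and for discretized curves. In their discussion of optimality, they leave open what stronger weights can achieve when $d$ grows exponentially, and they expect, without proof, that logarithmic delays are possible in sequential monitoring. This raises two questions. What is the best profile for a given $\Sigma$? And could a different method, which exploits $\Sigma$ in some other way, beat the best scan?

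We answer both questions in terms of one function. Let $\|\cdot\|$ be the maximum norm, let $\sigma^2:=\max_j\Sigma_{jj}>0$, and define
\begin{equation}\label{e:w}
w(m)=w_\Sigma(m):=\E\max_{1\le i\le m}\|Z_i\|,\qquad Z_1,Z_2,\ldots\ \text{i.i.d. }\cN(0,\Sigma).
\end{equation}
At scale $h$ there are $m_h:=\lfloor N/(2h)\rfloor$ disjoint windows, so a valid threshold cannot be much smaller than $w(m_h)$. We show that all overlapping windows and all other scales together add only a constant multiple of $\sigma$. The resulting scan finds every change whose contrast exceeds $2w(m_h)$ by such a constant. Our main result is that no procedure can improve on this in the worst case, whatever the matrix $\Sigma$. This includes singular matrices, for which some linear combinations of the means are observed without any noise. Our contributions are the following.
\begin{itemize}
\item[(I)] We prove a two-sided, non-asymptotic version of Lévy's modulus of continuity for vector-valued Brownian motion. Its constants do not depend on $d$ or $\Sigma$ (Theorem \ref{thm:levy}).
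\item[(II)] For Gaussian noise, we find the minimax boundary for isolating all large changes together with their directions. It is exact up to an additive constant, for every $d$, $N$, $\Sigma$ and separation. Without directions, our bounds differ by a factor two (Theorem \ref{thm:main}).
\item[(III)] For i.i.d.\ subgaussian noise with unknown $\Sigma$, we give a scan that is asymptotically valid if $\log(2dN)\le N$ and the mean squared increments of the signal are bounded. It can be tuned to have exact asymptotic level if $\log d=o(N^{1/5})$, where \cite{BTDK} require an exponent below $1/12$. It attains the boundary from (II) up to explicit remainder terms (Theorem \ref{thm:data}).
\item[(IV)] Under the same noise assumptions, we obtain logarithmic delays in open-ended monitoring, as long as the delay does not exceed the training size. For transient changes in Gaussian noise, we prove a lower bound with the same leading term (Theorem \ref{thm:seq}).
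\end{itemize}
Two restrictions apply throughout. The noise is independent over time. Also, optimality among all procedures refers to the worst case over all signals, and the least favorable signals are not sparse; see Remark \ref{rem:scope}.

Section \ref{sec:levy} presents the modulus of continuity. Section \ref{sec:seg} treats segmentation and Section \ref{sec:seq} sequential detection. The proofs are in the Supplement.

\subsection{Related literature}

For scalar data, Dümbgen and Spokoiny \cite{DS} introduced the additive penalty $\sqrt{2\log(N/h)}$, which underlies SMUCE \cite{FMS}. Multiplicative weights go back to Hölderian invariance principles \cite{RS}, and Köhne and Mies \cite{KM} study the critical weight. Bastian and Kutta \cite{TWIN} use that weight to obtain logarithmic delays for dependent data in a fixed Banach space. Besov--Orlicz moduli of Brownian motion in such a space are studied in \cite{HV,Mies}. For a fixed noise law, $w(m)\sim\sigma\sqrt{2\log m}$, so the scalar modulus is correct to first order. This is no longer true when $\Sigma$ changes with $N$. Our proof of Theorem \ref{thm:levy} combines the Chevet--Gordon inequalities \cite{Gordon} with Gaussian isoperimetry.

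The requirement that each reported interval contain a change is that of Fryzlewicz \cite{NSP}. For $d=1$, Verzelen et al.\ \cite{VFLR} give the optimal detection rates in the presence of weak changes. Jang and Walther \cite{JW} find the sharp constant for detecting many changes at once, and for $d=1$ our boundary agrees with theirs. Their result is more general in that it needs no directions and treats unequal distances to the two neighboring changes. In high dimensions, Liu, Gao and Samworth \cite{LGS} derive minimax rates for testing a single common change. Componentwise inference with at most one change per component is developed by Jirak \cite{Jirak}, and for functional components by Bücher and Decker \cite{BD}. The latter give sufficient conditions for detection in terms of covariance-dependent Gaussian quantiles. We are not aware of a previous lower bound that is sharp for each covariance matrix.

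Our lower bound is at heart a result on multiple testing. The closest results there are the optimality of the Westfall--Young procedure under block dependence \cite{MMB} and the support recovery boundary of Gao and Stoev \cite{GS}, which under dependence concerns thresholding procedures. We restrict neither the dependence nor the procedure. The proof uses a rotation argument in the spirit of the multiple peaks theorem of Ding, Eldan and Zhai \cite{DEZ}, followed by a stepwise steering argument that resembles one used for the Ising perceptron \cite{NS}.

For non-Gaussian noise, we use the central limit theorem of \cite{CCKK22} on long scales. On short scales, we use a smoothed maximum \cite{Chat,CCK13} and a randomized Lindeberg scheme \cite{DZ}. Sharper approximations for bounded summands have recently appeared in \cite{CCKK26}, and we do not claim that our remainder terms are optimal.

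\section{A dimension-free Lévy modulus}\label{sec:levy}

Let $B$ be a centered Brownian motion in $\R^d$ with $B(1)\sim\cN(0,\Sigma)$. We consider its first and second differences
\[
D_1(t,h):=B(t+h)-B(t),\qquad D_2(t,h):=B(t+h)-2B(t+h/2)+B(t),
\]
both of which have covariance $h\Sigma$.

\begin{theo}\label{thm:levy}
There is a universal constant $C_0$ such that for every $d$, every $\Sigma$, $i\in\{1,2\}$ and $x\ge0$,
\[
\PR\bigg(\sup_{0<h\le1}\Big|\sup_{0\le t\le 1-h}\frac{\|D_i(t,h)\|}{\sqrt h}-w(\lfloor1/h\rfloor)\Big|>\sigma(C_0+x)\bigg)\le e^{-x^2/2}.
\]
\end{theo}

The norm of a separable Banach space is a countable supremum of linear functionals. By monotone convergence and Fatou's lemma, the theorem therefore holds in every such space, with $\sigma^2$ the weak variance.

The shape of $w$ depends on $\Sigma$. For $d=1$ and $\sigma=1$, we have $w(m)=\sqrt{2\log m}+\mathcal O(1)$, which gives Lévy's theorem and the penalty of \cite{DS}. For $\Sigma=I_d$, we have $w(m)=\sqrt{2\log(dm)}+\mathcal O(1)$. For unit variances and a common correlation $\rho\in(0,1)$, the maximum is that of a two-level generalized random energy model \cite{CCP}. If $\log m$ and $\log d$ grow proportionally, then
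\[
w(m)\sim\begin{cases}\sqrt{2\rho\log m}+\sqrt{2(1-\rho)\log d},&(1-\rho)\log m\le\rho\log d,\\ \sqrt{2\log(dm)},&\text{otherwise}.\end{cases}
\]
In this example, correlation lowers the threshold on long scales but not on short ones.

\section{Statistical methodology: Segmentation}\label{sec:seg}

\subsection{Model and method}

We observe $X_n=\mu_n+\varepsilon_n$ for $n=1,\ldots,N$. The means $\mu_n\in\R^d$ are arbitrary, and the errors are i.i.d.\ and centered with covariance $\Sigma$. Component $j$ has a \emph{change} at $c$ if $\Delta:=\mu_{c+1,j}-\mu_{c,j}\ne0$. The \emph{separation} of this change is the distance from $c$ to the nearest among $0$, $N$ and the other changes of component $j$.

A procedure returns a set of \emph{claims} $(j,I,s)$, consisting of a component $j$, a discrete interval $I\subset\{1,\ldots,N-1\}$ and a sign $s$. A claim is \emph{false} unless component $j$ has a change in $I$ whose jump has sign $s$. A change of component $j$ is \emph{isolated} if there is a claim $(j,I,\sgn\Delta)$ such that $I$ contains this change and no other change of component $j$.

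The \emph{scan with thresholds} $(t_h)$ returns the claim
\[
\big(j,\ \{n-h+1,\ldots,n+h-1\},\ \sgn\gamma_j(n,h)\big)\qquad\text{whenever}\qquad|\gamma_j(n,h)|>t_h.
\]
As in \cite{JW}, and unlike in \cite{BTDK}, the reported intervals may overlap. We write $\gamma^\varepsilon$ and $\gamma^Z$ for the contrasts \eqref{e:gamma} computed from $(\varepsilon_i)$ and $(Z_i)$. For known $\Sigma$, we propose
\begin{equation}\label{e:thr}
t_h:=w(m_h)+q,\qquad q:=(1-\alpha)\text{-quantile of }\max_{n,h}\big\{\|\gamma^Z(n,h)\|-w(m_h)\big\}.
\end{equation}

\subsection{Theoretical analysis}

In this subsection, the noise is Gaussian. Fix $\alpha,\alpha'>0$ with $\alpha+\alpha'<1$ and an integer $1\le\delta\le N/2$. Let $\mathcal E^\pm(\Sigma,N,\delta)$ be the infimum of all $E>0$ for which some procedure has the following two properties for every signal $\mu$.
\begin{enumerate}
\item The probability of making a false claim is at most $\alpha$.
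\item With probability at least $1-\alpha'$, all changes with separation at least $\delta$ and $|\Delta|\sqrt{\delta/2}\ge E$ are isolated.
\end{enumerate}
The procedure may be randomized and may know $\Sigma$ and $\delta$. Define $\mathcal E^0(\Sigma,N,\delta)$ in the same way for claims without a sign. Such a claim $(j,I)$ is false if component $j$ has no change in $I$.

\begin{theo}[Detection boundary]\label{thm:main}
Suppose that the noise is i.i.d.\ $\cN(0,\Sigma)$. There is a constant $C$, depending only on $\alpha$ and $\alpha'$, such that the following holds for all $d$, $N$, $\Sigma$ and $\delta$.
\begin{itemize}
\item[(a)] The scan with thresholds \eqref{e:thr} makes a false claim with probability at most $\alpha$. With probability at least $1-\alpha'$, simultaneously for all $h$, every change with separation at least $h$ and
\[
|\Delta|\sqrt{h/2}\ge2w(m_h)+C\sigma
\]
is isolated by an interval of length $2h-1$.
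\item[(b)] It holds that
\[
\big|\mathcal E^\pm(\Sigma,N,\delta)-2w(m_\delta)\big|\le C\sigma.
\]
\item[(c)] If $\min_j\Sigma_{jj}\ge\underline\sigma^2>0$, then
\[
w(m_\delta)-C'\sigma\le\mathcal E^0(\Sigma,N,\delta)\le2w(m_\delta)+C\sigma,
\]
where $C'$ depends only on $\alpha$, $\alpha'$ and $\underline\sigma/\sigma$.
\end{itemize}
\end{theo}

Thus a single scan is optimal at all separations. Whenever $w(m_\delta)/\sigma$ is large, the boundary in (b) is $\delta\Delta^2\sim8w(m_\delta)^2$. The matrix $\Sigma$ enters only through the function $w$.

The idea of the lower bound is as follows. We give the jumps a prior whose covariance is a large multiple of that of the noise. The posterior uncertainty then has almost the law of the noise. We show that, among the changes whose posterior mean lies in a very thin strip around $w(m_\delta)$, this uncertainty still reaches its full size $w(m_\delta)-\mathcal O(\sigma)$. A procedure that reports these changes is likely to get a sign wrong. A procedure that omits them is likely to miss a contrast of about $2w(m_\delta)$.

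\begin{rem}[Fixed weights are not optimal]\label{rem:weights}
Let $\alpha\le1/2$. The deterministic thresholds of any valid scan satisfy $t_h\ge w(m_h)-\sigma$, because $t_h$ must be at least the median of the maximum over $m_h$ disjoint windows. Now let $t_h=q_\Sigma\,a_h$, with weights $a_h$ that do not depend on $\Sigma$, as in \cite{BTDK}. Take $d=N$, $h_1=\lfloor\sqrt N\rfloor$ and $h_2=\lfloor N/2\rfloor$. For $\Sigma=I_d$, the optimal thresholds at both scales are of order $\sqrt{\log N}$. If all entries of $\Sigma$ are one, they are of order $\sqrt{\log N}$ and $1$. If $a_{h_1}/a_{h_2}\ge(\log N)^{1/4}$, then $t_{h_1}$ is too large for the first matrix by at least a factor of order $(\log N)^{1/4}$. Otherwise, the same is true of $t_{h_2}$ for the second matrix. So no fixed multiplicative weight gives thresholds of the optimal order for all $\Sigma$.
\end{rem}

\begin{rem}[Sparse signals]\label{rem:scope}
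If only $K$ specified changes are to be isolated, each at a specified scale, a union bound shows that $2w(m_h)$ in part (a) may be replaced by $w(m_h)+\sigma\sqrt{2\log K}$. By Remark \ref{rem:weights}, the first term cannot be lowered within the class of scans. Outside this class, sparse signals can sometimes be found more easily by decorrelation \cite{HJ}. This does not contradict part (b), whose least favorable signals have changes of many sizes in all components.
\end{rem}

\subsection{Unknown covariance and non-Gaussian noise}\label{sec:data}

Let $L_n:=\log(2dn)$ and $L:=L_N$. All model parameters may depend on $N$.

\begin{ass}\label{ass}
The errors are i.i.d.\ and centered, and $L\le N$. For fixed constants $C_2,\underline\sigma>0$ and all $j$, it holds that $\|\varepsilon_{1,j}\|_{\Psi_2}\le C_2$ and $\Sigma_{jj}\ge\underline\sigma^2$.
\end{ass}

Here $\|\cdot\|_{\Psi_2}$ is the subgaussian norm. These are the conditions of the main theorems in \cite{BTDK}, with a weaker restriction on $d$. We use their covariance estimator, and measure its contamination by the roughness $V$ of the signal:
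\begin{equation}\label{e:Sig}
\hat\Sigma:=\frac1{2(N-1)}\sum_{n=1}^{N-1}(X_{n+1}-X_n)(X_{n+1}-X_n)^\top,\qquad V:=\max_j\frac1N\sum_{n=1}^{N-1}(\mu_{n+1,j}-\mu_{n,j})^2.
\end{equation}
Short sums are not close to Gaussian, so their thresholds receive a safety margin. For a tuning parameter $\omega\ge1$, set
\[
r(\ell,h):=\sqrt\ell\,\min(1,\ell/h)^{1/6},\qquad\kappa(n,h):=\omega\{1+r(L_n,h)\}+6\log\log(en/h).
\]
We call a scale \emph{long} if $h\ge h_0:=\lceil\omega L^5\rceil$, and \emph{short} otherwise. The thresholds are computed in three steps.
\begin{enumerate}
\item Compute $\hat w:=w_{\hat\Sigma}$.
\item If there are long scales, compute the $(1-\alpha)$-quantile $\hat q$ of $\max_{n,\,h\ge h_0}\{\|\gamma^\star(n,h)\|-\hat w(m_h)\}$ given the data. Here $\gamma^\star$ is formed from i.i.d.\ $\cN(0,\hat\Sigma)$ vectors.
\item Set $t_h:=\hat w(m_h)+\hat q$ on long scales and $t_h:=\hat w(m_h)+\kappa(N,h)$ on short scales.
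\end{enumerate}
Steps 1 and 2 only require Gaussian simulation, and we ignore the Monte Carlo error.

\begin{theo}\label{thm:data}
Suppose that Assumption \ref{ass} holds, that $V\le1$, and that $\omega\to\infty$ as $N\to\infty$.
\begin{itemize}
\item[(a)] The probability of a false claim is at most $\alpha+o(1)$. If there are no changes and $h_0\le N/2$, it converges to $\alpha$.
\item[(b)] For $\alpha'>0$, there is a constant $C=C(\alpha,\alpha',C_2)$ such that the following holds with probability at least $1-\alpha'-o(1)$. Simultaneously for all $h$, every change with separation at least $h$ and
\begin{equation}\label{e:cond}
|\Delta|\sqrt{h/2}\ge2w(m_h)+C+\sqrt{2VL}+2\kappa(N,h)\,\mathbb I\{h<h_0\}
\end{equation}
is isolated by an interval of length $2h-1$.
\end{itemize}
\end{theo}

If $VL$ is bounded, the Gaussian boundary is attained up to an additive constant on all long scales. More generally, suppose that $w(m_h)\to\infty$, that $VL=o(w(m_h)^2)$ and that $h\gg L^4/w(m_h)^6$. If $\omega$ grows slowly enough, the right side of \eqref{e:cond} is then $(2+o(1))w(m_h)$. The condition on $h$ follows from $h\gg\log(dN)$ if $d$ grows polynomially, and also if $w(1)^2$ is of order $\log d$. The condition on $V$ does not exclude the least favorable signals of Theorem \ref{thm:main}, as we check at the end of Appendix \ref{app:B}.

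\section{Statistical methodology: Sequential detection}\label{sec:seq}

\subsection{Model and method}

We now use the open-ended framework of \cite{CSW}. The training data $X_1,\ldots,X_N$ have a common unknown mean $\mu_1$, and the later means are arbitrary. In particular, changes may be asynchronous and transient. At each time $n>N$, and for each $1\le h\le\min(N,n-N)$, we compute
\[
\widehat\Gamma(n,h):=\sqrt{\frac{hN}{N+h}}\Big(\frac1h\sum_{i=n-h+1}^nX_i-\frac1N\sum_{i=1}^NX_i\Big).
\]
Let $\hat w$ be computed from the training data as in Section \ref{sec:data}. We raise an \emph{alarm} for component $j$, with window $(n-h,n]$ and sign $s=\sgn\widehat\Gamma_j(n,h)$, whenever
\[
|\widehat\Gamma_j(n,h)|>\hat w(\lfloor n/h\rfloor)+\kappa(n,h).
\]
The alarm is \emph{false} if $s(\mu_{i,j}-\mu_{1,j})\le0$ for all $i$ in its window. Monitoring continues after an alarm.

\subsection{Theoretical analysis}

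\begin{theo}\label{thm:seq}
\begin{itemize}
\item[(a)] Suppose that Assumption \ref{ass} holds and that $\omega\ge\omega_0$, where $\omega_0$ depends only on $\alpha$ and $C_2$. With probability at least $1-\alpha$, no false alarm is ever raised, and the following holds for all $j$, $n$, $h$ and signs $s$. If $s(\mu_{i,j}-\mu_{1,j})\ge\Delta$ for all $i\in(n-h,n]$ and
\begin{equation}\label{e:seq}
\Delta\sqrt{hN/(N+h)}\ge2w(\lfloor n/h\rfloor)+2\kappa(n,h),
\end{equation}
then an alarm with this component, window and sign is raised at time $n$.
\item[(b)] Suppose that the noise is Gaussian, let $\alpha+\alpha'<1$ and $\Delta>0$, and fix $h,m\in\N$. Consider all signals that are constant on each episode $(N+(i-1)h,N+ih]$, $i\le m$, and zero elsewhere. Suppose that, for each of them, a procedure raises a false alarm with probability at most $\alpha$. Suppose also that, with probability at least $1-\alpha'$, it raises an upward alarm with window inside the episode for every episode and component with mean at least $\Delta$. Then $\Delta\sqrt h\ge2w(m)-C\sigma$, where $C$ depends only on $\alpha$ and $\alpha'$.
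\end{itemize}
\end{theo}

The right side of \eqref{e:seq} is at most a constant multiple of $\omega\sqrt{L_n}$. Consider a persistent change of size $\Delta$ after time $N+k^\star$. On the event in (a), it is detected with a delay of at most
\[
\big\lceil C\omega^2\log\big(2d(N+k^\star)\big)/\Delta^2\big\rceil,
\]
provided that this number does not exceed $N$. Here $C$ depends only on $C_2$, and $\omega$ may be a constant. This establishes the logarithmic delays anticipated in \cite{BTDK}, although with a conservative rather than an exact level. If $h=o(N)$ and the margin $\kappa$ is negligible, then \eqref{e:seq} becomes $h\ge(4+o(1))w(\lfloor n/h\rfloor)^2/\Delta^2$. By part (b), this is sharp for transient changes over a monitoring horizon of length at least $N$. We do not claim that it is sharp when each component is known to change at most once.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplement}\end{center}

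Appendix \ref{app:A} proves the modulus of continuity and Appendix \ref{app:B} the detection boundary. In these two appendices, we rescale so that $\sigma=1$. Appendix \ref{app:C} treats non-Gaussian noise and monitoring. The known results (F1)--(F6) that we use are stated in Appendix \ref{app:D}. The constant $C$ may change from line to line.

\section{Proof of Theorem \ref{thm:levy}}\label{app:A}

Let $W(u)$, with $u$ in a Hilbert space, be centered, jointly Gaussian vectors in $\R^d$ with $\E W(u)W(u')^\top=\langle u,u'\rangle\Sigma$. Examples are $\int u\,dB$ and $\sum_iu_iZ_i$. Let $g(u)$ be a centered real Gaussian process with covariance $\langle u,u'\rangle$, and set $g(T):=\E\sup_{u\in T}g(u)$.

\begin{lemma}\label{lem:local}
Let $T$ be a finite set of unit vectors, let $W_1,\ldots,W_m$ be independent copies of $W$, and let $x\ge0$. Then
\begin{itemize}
\item[(i)] $\PR\big(\max_{u\in T}\|W(u)\|>w(m)+g(T)+3+x\big)\le m^{-1}\exp\big(-x\sqrt{\log m}-x^2/2\big)$,
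\item[(ii)] $\PR\big(\min_{u\in T}\max_{i\le m}\|W_i(u)\|<w(m)-g(T)-x\big)\le e^{-x^2/2}$,
\item[(iii)] $w(m')\le w(m)+4+A$ whenever $m'\le Am\log(em)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $a=(i,j,s)$ with $i\le m$, $j\le d$ and $s=\pm1$, put $Y_{u,a}:=sW_{i,j}(u)$ and $Y'_{u,a}:=sZ_{i,j}+g(u)$, with $g$ independent of $(Z_i)$. Let $\Lambda$ be the covariance matrix of $(sZ_{i,j})_a$. Its entries are at most one, so
\[
\E(Y'_{u,a}-Y'_{u',b})^2-\E(Y_{u,a}-Y_{u',b})^2=2(1-\langle u,u'\rangle)(1-\Lambda_{ab})\ge0,
\]
with equality if $u=u'$. By (F2), we obtain the Chevet--Gordon inequalities
\[
\E\max_{u}\max_{i}\|W_i(u)\|\le w(m)+g(T),\qquad\E\min_{u}\max_{i}\|W_i(u)\|\ge w(m)-g(T).
\]
The second inequality and (F1) give (ii).

For (i), let $M:=\max_u\|W(u)\|$ and $t:=w(m)+g(T)+1$. By the first inequality and (F1), the maximum of $m$ independent copies of $M$ has median at most $t$. Hence $\PR(M>t)\le1-2^{-1/m}=:\bar\Phi(z)$, where $\bar\Phi$ is the standard normal tail function and $z\ge0$. Since $1/m\ge\bar\Phi(z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}$, we have $z+2\ge\sqrt{\log m}$. The isoperimetric inequality in (F1) now gives
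\[
\PR(M>t+2+x)\le\bar\Phi(z+2+x)\le\bar\Phi(z+2)\,e^{-(z+2)x-x^2/2},
\]
which proves (i).

For (iii), apply (i) to a single vector and take a union bound over $m'$ copies. We have $\log(em)e^{-x\sqrt{\log m}}\le1$ for $x\ge1$. Therefore $w(m')\le w(m)+4+A\int_1^\infty e^{-x^2/2}dx$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levy}]
Write $D_i(t,h)/\sqrt h=W(u_{t,h})$, where $u_{t,h}$ is a step function of unit $L^2$-norm supported on $[t,t+h]$. For $k\ge0$, we say that $h$ has level $k$ if $2^{-k-1}<h\le2^{-k}$. Then $2^k\le\lfloor1/h\rfloor<2^{k+1}$. Split the functions of level $k$ into $2^k$ cells according to the value of $\lfloor2^kt\rfloor$. Within a cell $T$,
\begin{equation}\label{e:cell}
\|u_{t,h}-u_{t',h'}\|_2^2\le C2^k(|t-t'|+|h-h'|).
\end{equation}
So $T$ is covered by $C\epsilon^{-4}$ balls of radius $\epsilon\le1$, and $g(T)\le C_1$ for a universal $C_1$ by (F3). Since $B$ is continuous, Lemma \ref{lem:local} extends from finite subsets to whole cells.

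For the upper bound, apply Lemma \ref{lem:local}(i) with $m=2^k$ to each cell. The probability that $\|W(u_{t,h})\|>w(\lfloor1/h\rfloor)+C_1+3+y$ for some $(t,h)$ is at most
\[
e^{-y^2/2}\sum_{k\ge0}e^{-y\sqrt{k\log2}}.
\]

For the lower bound, fix $k$. The processes $h\mapsto W(u_{l2^{-k},h})$, with $0\le l<2^k$ and $h$ of level $k$, are i.i.d. Form $k+1$ disjoint groups of $m:=\lfloor2^k/(k+1)\rfloor\ge1$ of them. Since $2^{k+1}\le Am\log(em)$ for a universal $A$, Lemma \ref{lem:local}(iii) gives $w(m)\ge w(\lfloor1/h\rfloor)-4-A$. Suppose that
\[
\sup_t\|W(u_{t,h})\|<w(\lfloor1/h\rfloor)-4-A-C_1-y
\]
for some $h$ of level $k$. Then the event in Lemma \ref{lem:local}(ii) occurs in every group, which has probability at most $e^{-(k+1)y^2/2}$.

Finally, sum over $k$ and take $y=x+c$. For a sufficiently large universal $c$, each of the two total probabilities is at most $e^{-x^2/2}/2$.
\end{proof}

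\section{Proof of Theorem \ref{thm:main}}\label{app:B}

\subsection{The upper bound}

Take $Z_i=\sqrt N\{B(i/N)-B((i-1)/N)\}$. Then $\gamma^Z(n,h)$ is a normalized second difference of width $2h/N$, and Theorem \ref{thm:levy} gives
\begin{equation}\label{e:DS}
\PR\Big(\max_{n,h}\big\{\|\gamma^Z(n,h)\|-w(m_h)\big\}>C_0+x\Big)\le e^{-x^2/2}.
\end{equation}
In particular, $q\le C_0+\sqrt{2\log(1/\alpha)}$. We record two deterministic facts about any scan.
\begin{itemize}
\item[(S1)] If $\|\gamma^\varepsilon(n,h)\|\le t_h$, then the pair $(n,h)$ produces no false claim. Indeed, $\gamma_j(n,h)>t_h$ then forces $\E\gamma_j(n,h)>0$. So the mean of component $j$ increases somewhere in the window. The other sign is symmetric.
\item[(S2)] A change at $c$ in component $j$, with separation at least $h$, satisfies $\E\gamma_j(c,h)=\Delta\sqrt{h/2}$. It is therefore isolated by an interval of length $2h-1$ if $|\Delta|\sqrt{h/2}>\max(t_h,0)+\|\gamma^\varepsilon(c,h)\|$.
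\end{itemize}
Together with \eqref{e:DS}, these facts prove part (a). The upper bounds in (b) and (c) follow by taking $h=\delta$.

\subsection{Near-maximizers in a thin strip}

Let $\Lambda$ be a covariance matrix on a finite index set $\mathcal A$, with $\Lambda_{aa}\le1$. In this subsection, all Gaussian vectors have law $\cN(0,\Lambda)$. For $T\subset\mathcal A$, let $v(T):=\E\max_{a\in T}G_a$ be its width, with $v(\emptyset):=-\infty$, and put $v:=v(\mathcal A)$. The exponential moment bound in (F1) implies
\begin{equation}\label{e:union}
v(T_1\cup\dots\cup T_k)\le\max_iv(T_i)+\sqrt{2\log k}.
\end{equation}

\begin{lemma}\label{lem:rot}
Let $v(T)>0$, $|y|\le v(T)$ and $x>0$. With probability at least $1-8e^{-x^2/4}$, the random set $S:=\{a\in T:|\xi_a-y|\le x\}$ satisfies
\[
v(S)\ge\sqrt{v(T)^2-y^2}-x-1.
\]
\end{lemma}

\begin{proof}
Let $G$ be independent of $\xi$, and choose $\phi\in[-\pi/2,\pi/2]$ with $v(T)\sin\phi=y$. The vectors
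\[
U:=\xi\sin\phi+G\cos\phi,\qquad U':=\xi\cos\phi-G\sin\phi
\]
are independent with law $\cN(0,\Lambda)$. Let $J$ be the first maximizer of $U$ on $T$. By (F1), $U_J$ is concentrated around $v(T)$. Given $U$, the variable $U'_J$ is centered normal with variance at most one. Hence $(U_J,U'_J)$ lies within Euclidean distance $x$ of $(v(T),0)$, except with probability $4e^{-x^2/4}$. In that case, $(\xi_J,G_J)$ lies within distance $x$ of $(y,\sqrt{v(T)^2-y^2})$. So $J\in S$, and
\[
\max_{a\in S}G_a\ge\sqrt{v(T)^2-y^2}-x.
\]
By Markov's inequality, with probability at least $1-8e^{-x^2/4}$, this event has conditional probability at least $1/2$ given $\xi$. The claim follows because mean and median differ by at most one.
\end{proof}

\begin{lemma}\label{lem:strip}
For every $\epsilon>0$, there are $x$ and $v_0$, depending only on $\epsilon$, such that for $v\ge v_0$ and independent $G$ and $\xi$,
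\[
\PR\big(\exists a\in\mathcal A:\ G_a\ge v-x,\ |\xi_a|\le1/v\big)\ge1-\epsilon.
\]
\end{lemma}

\begin{proof}
Choose $x>1$ with $8e^{-(x-1)^2/4}\le\epsilon/2$. Apply Lemma \ref{lem:rot} to the vector $G$, with target $v-1$ and tolerance $x-1$. For large $v$, the set $T_0:=\{a:G_a\ge v-x\}$ then satisfies
\[
v(T_0)\ge\sqrt{2v-1}-x\ge\sqrt v
\]
with probability at least $1-\epsilon/2$. We condition on such a value of $G$.

Next, we reveal $\xi$ in pieces of decreasing variance. Let $A:=v^{1/4}$ and $K:=\lceil2\log_2v\rceil$. For independent $\xi^{(1)},\ldots,\xi^{(K)}$, define
\[
S^{(0)}:=0,\qquad S^{(k)}:=2S^{(k-1)}+\xi^{(k)}.
\]
We may take $\xi=S^{(K)}/\sqrt{1+4+\dots+4^{K-1}}$. We construct sets $T_k\subset T_{k-1}$, depending only on $\xi^{(1)},\ldots,\xi^{(k)}$, such that
\begin{equation}\label{e:ind}
|S^{(k)}_a|\le A\quad\text{for all }a\in T_k,\qquad v(T_k)\ge\sqrt v-k(2A+3).
\end{equation}
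Let $v$ be so large that $\sqrt v>(K+1)(2A+3)$. Condition \eqref{e:ind} holds for $k=0$.

Suppose that it holds for $k-1$. Cut $[-2A,2A]$ into four intervals of length $A$, and partition $T_{k-1}$ according to the interval containing $2S^{(k-1)}_a$. By \eqref{e:union}, one part $T'$ has $v(T')\ge v(T_{k-1})-2$. The midpoint $y$ of its interval satisfies $|y|\le3A/2<v(T')$. Set
\[
T_k:=\{a\in T':|\xi^{(k)}_a+y|\le A/2\}.
\]
Then $|S^{(k)}_a|\le A$ on $T_k$. By Lemma \ref{lem:rot}, with conditional probability at least $1-8e^{-A^2/16}$,
\[
v(T_k)\ge v(T')-|y|-A/2-1\ge v(T_{k-1})-2A-3.
\]
This is \eqref{e:ind} for $k$.

For large $v$, the total failure probability $8Ke^{-A^2/16}$ is at most $\epsilon/2$. If all steps succeed, then $T_K$ is nonempty, and every $a\in T_K$ satisfies $|\xi_a|\le2^{1-K}A\le2v^{-7/4}\le1/v$.
\end{proof}

\subsection{The lower bound}

We first consider a single observation $Y=\theta+Z$ with $Z\sim\cN(0,\Lambda)$. Let $R\subset\mathcal A$ be a function of $Y$ and of independent auxiliary randomness.

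\begin{lemma}\label{lem:seq}
For every $\epsilon>0$, there are $x$ and $v_0>2x+2$, depending only on $\epsilon$, such that the following holds for $v\ge v_0$.
\begin{itemize}
\item[(i)] Let $c:=v-x-1$. Under the prior $\theta\sim\cN(c\mathbf 1,v\Lambda)$,
\[
\PR(\exists a\in R:\theta_a\le0)+\PR(\exists a\notin R:\theta_a\ge2c)\ge1-\epsilon.
\]
\item[(ii)] Suppose that $\min_a\Lambda_{aa}\ge1/(\epsilon^2v)$ and that $\PR_\theta(a\in R)\le\alpha$ whenever $\theta_a=0$. Under the prior $\theta\sim\cN(0,v\Lambda)$,
\[
\PR(\exists a\notin R:\theta_a\ge v-2x-2)\ge1-\alpha-3\epsilon.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take $x$ and $v_0$ from Lemma \ref{lem:strip}, and enlarge them so that $2e^{-x^2/2}\le\epsilon$ and $v_0>2x+2\ge4$. Write $\theta=c\mathbf 1+\sqrt vZ'$, where $Z'$ is an independent copy of $Z$ and where $c=0$ in part (ii). With $\tau:=\sqrt{v/(1+v)}$, define
\[
\xi:=\frac{Y-c\mathbf 1}{\sqrt{1+v}},\qquad G:=\frac{Z'-\sqrt vZ}{\sqrt{1+v}}.
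\]
Both have law $\cN(0,\Lambda)$, the vector $G$ is independent of $(Y,R)$, and
\begin{equation}\label{e:post}
\theta=c\mathbf 1+\tau\sqrt v\,\xi+\tau G,\qquad\tau(v-x)\ge v-x-1/2.
\end{equation}

(i) Let $S:=\{a:|\xi_a|\le1/v\}$, so that $|\tau\sqrt v\xi_a|\le1/2$ on $S$. By Lemma \ref{lem:strip},
\[
1-\epsilon\le\PR(\exists a\in S\cap R:G_a\ge v-x)+\PR(\exists a\in S\setminus R:G_a\ge v-x).
\]
Since $G$ is symmetric and independent of $(S,R)$, we may replace $G$ by $-G$ in the first term. For $a\in S$, equation \eqref{e:post} shows that $G_a\le-(v-x)$ implies $\theta_a\le0$, and that $G_a\ge v-x$ implies $\theta_a\ge2c$.

(ii) For fixed $\theta$ and $a$, the vector $\theta-\theta_a\Lambda_{\cdot a}/\Lambda_{aa}$ vanishes at $a$. Passing to this vector changes the law of $Y$ by at most $|\theta_a|/\sqrt{\Lambda_{aa}}$ in total variation. Hence $\PR_\theta(a\in R)\le\alpha+\epsilon$ whenever $|\theta_a|\le v^{-1/2}$.

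Let $G'\sim\cN(0,\Lambda)$ be independent of everything else, and apply Lemma \ref{lem:strip} to $(G',Z')$. With probability at least $1-\epsilon$, there is an index $J$, chosen as a function of $(G',\theta)$, with $G'_J\ge v-x$ and $|\theta_J|\le v^{-1/2}$. Given $(G',\theta)$, we have $J\in R$ with probability at most $\alpha+\epsilon$, and $|Z_J|>x$ with probability at most $\epsilon$. Therefore
\[
\PR\big(\exists a\notin R:\ |Y_a|\le x+1,\ G'_a\ge v-x\big)\ge1-\alpha-3\epsilon.
\]
The triples $(Y,R,G')$ and $(Y,R,G)$ have the same law, so this also holds with $G$ in place of $G'$. For such an index $a$, equation \eqref{e:post} gives $\theta_a=\tau^2Y_a+\tau G_a\ge v-2x-2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Let $m:=m_\delta$. For $\theta=(\theta_1,\ldots,\theta_m)\in(\R^d)^m$, define a signal as follows. On the block $(2(i-1)\delta,2i\delta]$, it equals $-\theta_i/\sqrt{2\delta}$ on the first half and $\theta_i/\sqrt{2\delta}$ on the second half. After time $2m\delta$, it is zero. If $\theta_{i,j}\ne0$, then component $j$ has a change at $c_i:=(2i-1)\delta$, with separation at least $\delta$ and $\Delta\sqrt{\delta/2}=\theta_{i,j}$.

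The vector $Y:=(\gamma(c_i,\delta))_{i\le m}$ has law $\cN(\theta,\Lambda)$ with $\Lambda=I_m\otimes\Sigma$. The part of the data that is orthogonal in time to these $m$ contrasts is independent of $Y$, and its law does not depend on $\theta$. So every procedure is a randomized function of $Y$. By \eqref{e:union}, applied to the coordinates and their negatives, $v\ge w(m)-2$. If $v$ is bounded by a constant, the lower bounds hold trivially once $C$ and $C'$ are large. We may therefore assume that Lemma \ref{lem:seq} applies with $\epsilon:=(1-\alpha-\alpha')/4$, including, for part (c), its variance condition.

For part (b), take a procedure with the two required properties for some $E$. Let $R$ be the set of pairs $(i,j)$ for which it makes a claim $(j,I,+1)$ with $I\subset(c_i-\delta,c_i+\delta)$. This claim is false if $\theta_{i,j}\le0$. Under the prior of Lemma \ref{lem:seq}(i), every block boundary in $\{1,\ldots,N-1\}$ is almost surely a change of every component. Hence an upward change of component $j$ at $c_i$ can be isolated only if $(i,j)\in R$. If $E\le2c$, Lemma \ref{lem:seq}(i) would give $\alpha+\alpha'\ge1-\epsilon$, a contradiction. Thus $\mathcal E^\pm\ge2c\ge2w(m)-2x-6$.

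For part (c), define $R$ in the same way from the unsigned claims. The claim behind $(i,j)\in R$ is false if $\theta_{i,j}=0$, so Lemma \ref{lem:seq}(ii) applies. The block boundaries are again changes almost surely. Since $1-\alpha-3\epsilon>\alpha'$, we obtain $\mathcal E^0\ge v-2x-2$.
\end{proof}

The signals in this proof have at most $N/\delta$ jumps per component, each of squared size at most $2\max_a\theta_a^2/\delta$. Under either prior, $\max_a\theta_a^2=\mathcal O_P(vL)$. For $\delta\ge L$, it follows that $VL=\mathcal O_P(w(m_\delta))$, which is of smaller order than $w(m_\delta)^2$ when $w(m_\delta)\to\infty$.

\section{Proofs of Theorems \ref{thm:data} and \ref{thm:seq}}\label{app:C}

We no longer assume $\sigma=1$. Unless stated otherwise, constants depend only on $C_2$. Note that $\sigma\le C$.

\subsection{A bound for the noise on all scales}

\begin{lemma}\label{lem:lind}
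Let $\mathcal U\subset\R^n$ be a finite set of Euclidean unit vectors whose entries are bounded in absolute value by $h^{-1/2}$. Let $\ell\ge\max\{1,\log(2d|\mathcal U|)\}$. Under Assumption \ref{ass},
\[
\log\E\exp\Big(\max_{u\in\mathcal U}\Big\|\sum_iu_i\varepsilon_i\Big\|\Big)\le\E\max_{u\in\mathcal U}\Big\|\sum_iu_iZ_i\Big\|+C+Cr(\ell,h).
\]
\end{lemma}

\begin{proof}
If $\ell>h$, the left side is at most $C\sqrt\ell$ by the subgaussian maximal inequality. So let $\ell\le h$, and put $b:=(\ell\sqrt h)^{1/3}\in[1,\sqrt h]$. For vectors $x$ indexed by $a=(u,j,s)$ with $s=\pm1$, define
\[
F(x):=b^{-1}\log\sum_ae^{bx_a},\qquad f:=e^F,\qquad f_a:=\partial_af=e^{bx_a-(b-1)F}.
\]
Then $\pi:=\nabla F$ is a probability vector, $f_a=\pi_af$, and $0\le F(x)-\max_ax_a\le\ell/b$. In a direction $y$, the first three derivatives of $F$ are the first three cumulants of $y$ under $\pi$, multiplied by $1$, $b$ and $b^2$. Consequently,
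\begin{equation}\label{e:third}
|\partial_y^3f(x)|\le12b^2\sum_a|y_a|^3f_a(x).
\end{equation}

For $t\in[0,1]$, let $\zeta_i$ equal $\varepsilon_i$ with probability $t$ and $Z_i$ otherwise, independently over $i$. Put $y_i(z):=(su_iz_j)_a$, $x:=\sum_iy_i(\zeta_i)$ and $x^{(i)}:=x-y_i(\zeta_i)$. The function $\Psi(t):=\E f(x)$ satisfies
\[
\Psi'(t)=\sum_i\E\big[f(x^{(i)}+y_i(\varepsilon_i))-f(x^{(i)}+y_i(Z_i))\big].
\]
Condition on $x^{(i)}$, and let $y$ be any of $y_i(\varepsilon_i)$, $y_i(Z_i)$ and $y_i(\zeta_i)$. Each $by_a$ is centered with subgaussian norm at most $C$, and so is $b\langle\pi,y\rangle$ for $\pi=\pi(x^{(i)})$. By convexity of $F$, for $0\le\lambda\le1$,
\[
f_a(x^{(i)}+\lambda y)\le f_a(x^{(i)})\exp\big(b|y_a|+b|\langle\pi,y\rangle|\big).
\]
The Taylor terms of order at most two cancel in $\Psi'(t)$. Hence \eqref{e:third} and Hölder's inequality give
\[
\Psi'(t)\le Cb^2\sum_i\sum_{a=(u,j,s)}|u_i|^3\,\E f_a(x^{(i)}).
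\]
Conditionally on $x^{(i)}$, Jensen's inequality gives $b\,\E[F(x^{(i)}+y)-F(x^{(i)})]\le\log\sum_a\pi_a\E e^{by_a}\le C$. A second application of Jensen's inequality yields $\E f_a(x)\ge e^{-C}\E f_a(x^{(i)})$. Since $\sum_i|u_i|^3\le h^{-1/2}$ and $\sum_af_a=f$, we conclude that $\Psi'\le Cb^2h^{-1/2}\Psi$.

Thus $\log\Psi(1)\le\log\Psi(0)+Cb^2h^{-1/2}$. By (F1), $\log\Psi(0)$ exceeds the expected Gaussian maximum by at most $\ell/b+\sigma^2/2$. Finally, $\ell/b=b^2h^{-1/2}=r(\ell,h)$.
\end{proof}

Let $\widehat\Gamma^\varepsilon$ be the detector of Section \ref{sec:seq} computed from the errors.

\begin{lemma}\label{lem:noise}
Suppose that Assumption \ref{ass} holds and that $\omega$ exceeds a sufficiently large constant. Each of the following holds, simultaneously for all admissible $(n,h)$, with probability at least $1-2e^{-\omega/4}$:
\[
\|\gamma^\varepsilon(n,h)\|\le w(m_h)+\kappa(N,h)/2,\qquad\|\widehat\Gamma^\varepsilon(n,h)\|\le w(\lfloor n/h\rfloor)+\kappa(n,h)/2.
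\]
\end{lemma}

\begin{proof}
Both statistics have the form $\sum_iu_i\varepsilon_i$, with a unit vector $u$ whose entries are bounded by $h^{-1/2}$. For $\gamma^\varepsilon$, group the pairs into classes according to $k:=\lfloor\log_2m_h\rfloor$. For $\widehat\Gamma^\varepsilon$, group them according to $k:=\lfloor\log_2(n/h)\rfloor$ and the integer $p\ge0$ with $2^pN<n\le2^{p+1}N$. Since $h\le N$, we have $p\le k$. In both cases, there are at most $k+1$ classes for each $k$.

Within a class, $h$ varies by a factor of at most four. Cut the range of $n$ into $2^k$ equal pieces. On each resulting cell $T$, the coefficient vectors satisfy $\|u-u'\|_2^2\le C(|n-n'|+|h-h'|)/h$. As after \eqref{e:cell}, this gives $g(T)\le C$. By Lemma \ref{lem:local}(i), a union bound over the cells and integration, the expected Gaussian maximum over the class is at most $w(2^k)+C$.

Now apply Lemma \ref{lem:lind} to the class. We may take $\ell$ of the order of $L$ for $\gamma^\varepsilon$, and of the order of $L_n$ for $\widehat\Gamma^\varepsilon$. By Markov's inequality, the maximum over the class exceeds
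\[
w(2^k)+C+Cr(\ell,h)+\omega/4+3\log(k+1)
\]
with probability at most $e^{-\omega/4}(k+1)^{-3}$. For large $\omega$, this value is below the asserted bound for every member of the class. Summing over the classes completes the proof.
\end{proof}

\subsection{The estimated modulus}

Let $\Sigma_\mu$ be the matrix in \eqref{e:Sig} computed from $(\mu_n)$. Put $\Sigma':=\Sigma+\Sigma_\mu$ and $w':=w_{\Sigma'}$. The matrix $\Sigma_\mu$ is positive semidefinite with diagonal entries at most $V$. Jensen's inequality and the triangle inequality therefore give
\begin{equation}\label{e:wprime}
w(m)\le w'(m)\le w(m)+\sqrt{2V\log(2dm)}.
\end{equation}
Let $\eta:=\max_{j,j'}|\hat\Sigma_{jj'}-\Sigma'_{jj'}|$. Each entry of $\hat\Sigma-\Sigma'$ is the sum of an average of centered, one-dependent, subexponential variables and a linear form in the errors with subgaussian norm at most $C\sqrt{V/N}$. Apply Bernstein's inequality to the even and the odd terms separately. Since $V\le1$ and $L\le N$, we obtain $\E\eta\le C\sqrt{L/N}$. By (F4),
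\begin{equation}\label{e:what}
|\hat w(m)-w'(m)|\le2\sqrt{\eta\log(2dm)}\qquad\text{for all }m.
\end{equation}
With probability at least $1-C/\omega^2$, we have $\eta\le\omega^2\sqrt{L/N}/64$. In that case, for all $n\ge N$, $m\le n$ and $h\le N$,
\begin{equation}\label{e:what2}
|\hat w(m)-w'(m)|\le\frac\omega4\sqrt{L_n}\,(L/N)^{1/4}\le\frac\omega4\,r(L_n,h)\le\frac{\kappa(n,h)}4.
\end{equation}

\subsection{Proof of Theorem \ref{thm:data}}

\textbf{Short scales.} By \eqref{e:wprime}, \eqref{e:what2} and Lemma \ref{lem:noise}, with probability tending to one, we have for all short $h$ and all $n$ that
\[
\|\gamma^\varepsilon(n,h)\|\le w(m_h)+\tfrac12\kappa(N,h)\le t_h\le w(m_h)+\sqrt{2VL}+\tfrac54\kappa(N,h).
\]
By (S1), short scales then produce no false claim. By (S2), part (b) holds for short scales.

\medskip\noindent\textbf{Long scales.} We only need to consider those $N$ for which $h_0\le N/2$. All maxima below are over long scales, and constants in error bounds may depend on $\underline\sigma$. Apply (F5) to the summands $\sqrt Nu_i\varepsilon_{i,j}$, where $u$ runs through the coefficient vectors of the long contrasts. Its conditions hold with $B_N=C\sqrt{N/h_0}$. Hence the laws of $\gamma^\varepsilon$ and $\gamma^Z$ on long scales differ on rectangles by at most
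\begin{equation}\label{e:clt}
C(L^5/h_0)^{1/4}\le C\omega^{-1/4}=o(1).
\end{equation}

Let $H$ be the distribution function of $\max\{\|\gamma^{Z'}(n,h)\|-w'(m_h)\}$, where the $Z'_i$ are i.i.d.\ $\cN(0,\Sigma')$. By (F6), $H$ is Lipschitz with constant $C\sqrt L$. Since $\omega L^5\le N$, we have $\eta=o_P(L^{-2})$. By \eqref{e:what}, there is a deterministic sequence $a_N=o(L^{-1/2})$ such that $\max_h|\hat w(m_h)-w'(m_h)|\le a_N$ with probability tending to one. By this and the comparison bound in (F6), the bootstrap distribution function differs from $H$ by $o_P(1)$, uniformly.

Fix a small $\epsilon>0$, and choose $q_\pm$ with $H(q_\pm)=1-\alpha\pm\epsilon$. Then $q_-\le\hat q\le q_+$ with probability tending to one. Therefore
\begin{align*}
\PR\big(\max\{\|\gamma^\varepsilon(n,h)\|-t_h\}>0\big)&\le\PR\big(\max\{\|\gamma^\varepsilon(n,h)\|-w'(m_h)\}>q_--a_N\big)+o(1)\\
&\le1-H(q_--a_N)+o(1)=\alpha+\epsilon+o(1).
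\end{align*}
The second step uses \eqref{e:clt} and then Anderson's inequality from (F1) to pass from $\Sigma$ to $\Sigma'$. With (S1), this proves the first statement of (a).

If there are no changes, then $\Sigma'=\Sigma$ and every exceedance is a false claim. The same argument with $q_++a_N$ gives the lower bound $\alpha-\epsilon-o(1)$. This completes (a).

For (b), apply \eqref{e:DS} to the rescaled matrix $\hat\Sigma$. The diagonal of $\hat\Sigma$ is bounded by a constant with probability tending to one, and then so is $\hat q$. Thus $t_h\le w(m_h)+\sqrt{2VL}+C$ on long scales. By \eqref{e:DS} and \eqref{e:clt}, with probability at least $1-\alpha'-o(1)$, we have $\|\gamma^\varepsilon(n,h)\|\le w(m_h)+C$ on all long scales. These two constants depend only on $\alpha$, $\alpha'$ and $C_2$. Now (S2) applies. \qed

\subsection{Proof of Theorem \ref{thm:seq}}

(a) The training sample has no changes, so $w'=w$. Choose $\omega_0$ so large that Lemma \ref{lem:noise} applies and that $2e^{-\omega/4}+C/\omega^2\le\alpha$ for $\omega\ge\omega_0$. Abbreviate $w=w(\lfloor n/h\rfloor)$ and $\kappa=\kappa(n,h)$. By Lemma \ref{lem:noise} and \eqref{e:what2}, with probability at least $1-\alpha$, for all $(n,h)$ the noise has norm at most $w+\kappa/2$ and the threshold lies in $[w+3\kappa/4,\,w+5\kappa/4]$. On this event, an alarm with sign $s$ implies $s\,\E\widehat\Gamma_j(n,h)>0$, so it is not false. Under \eqref{e:seq}, we have $s\widehat\Gamma_j(n,h)\ge w+3\kappa/2$, so the alarm is raised.

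(b) Let the mean on episode $i$ be $\theta_i/\sqrt h$. The normalized sums over the episodes form a vector $Y\sim\cN(\theta,I_m\otimes\Sigma)$. The rest of the data is independent of $Y$, with a law that does not depend on $\theta$. Let $R$ be the set of pairs $(i,j)$ for which component $j$ receives an upward alarm with window inside episode $i$. Such an alarm is false if $\theta_{i,j}\le0$. Lemma \ref{lem:seq}(i) now gives the claim, exactly as in the proof of Theorem \ref{thm:main}(b). \qed

\section{Background results}\label{app:D}

All Gaussian vectors below are centered. For (F1)--(F3), see \cite{LT}.

\begin{itemize}
\item[(F1)] Let $M$ be obtained by taking maxima and minima of finitely many jointly Gaussian variables with variances at most one. Then $M$ is a $1$-Lipschitz function of a standard normal vector. Hence $\E e^{\lambda(M-\E M)}\le e^{\lambda^2/2}$ for all $\lambda\in\R$, and every median of $M$ is within distance one of $\E M$. By the isoperimetric inequality, $\PR(M>t)\le\bar\Phi(z)$ implies $\PR(M>t+x)\le\bar\Phi(z+x)$ for $x\ge0$. By Anderson's inequality, adding an independent Gaussian vector to a Gaussian vector does not increase the probability of a symmetric convex set.

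\item[(F2)] (Sudakov--Fernique; Gordon \cite{Gordon}.) Let $(Y_{u,a})$ and $(Y'_{u,a})$ be finite Gaussian arrays with $\E(Y_{u,a}-Y_{u',b})^2\le\E(Y'_{u,a}-Y'_{u',b})^2$ for all indices. Then $\E\max Y_{u,a}\le\E\max Y'_{u,a}$. If, in addition, equality holds whenever $u=u'$, then $\E\min_u\max_aY_{u,a}\ge\E\min_u\max_aY'_{u,a}$.

\item[(F3)] (Dudley.) If $\mathsf N(T,\epsilon)$ is the covering number of $T$, then $g(T)\le C\int_0^\infty\sqrt{\log\mathsf N(T,\epsilon)}\,d\epsilon$.

\item[(F4)] (Chatterjee \cite{Chat}.) If the covariance matrices of two Gaussian vectors $G,G'\in\R^p$ differ entrywise by at most $\eta$, then $|\E\max_aG_a-\E\max_aG'_a|\le2\sqrt{\eta\log p}$.

\item[(F5)] (\cite{CCKK22}; see also \cite{CCKK23}.) Let $A_1,\ldots,A_N\in\R^p$ be independent and centered, and let $B_N\ge1$. Suppose that, for all $i$ and $a$,
\[
\E e^{|A_{i,a}|/B_N}\le2,\qquad\frac1N\sum_i\E A_{i,a}^2\ge\underline\sigma^2,\qquad\frac1N\sum_i\E A_{i,a}^4\le B_N^2.
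\]
Then the law of $N^{-1/2}\sum_iA_i$ and the Gaussian law with the same covariance differ on rectangles by at most $C\{B_N^2\log^5(2pN)/N\}^{1/4}$, where $C$ depends only on $\underline\sigma$.

\item[(F6)] Let $G\in\R^p$ be Gaussian with variances at least $\underline\sigma^2$. By Nazarov's inequality \cite{Naz}, for every $y\in\R^p$, the distribution function of $\max_a(G_a-y_a)$ is Lipschitz with constant $(\sqrt{2\log p}+2)/\underline\sigma$. If $G'$ is Gaussian and the two covariance matrices differ entrywise by at most $\eta$, then the two laws differ on rectangles by at most $C\sqrt\eta\log(2p)$, where $C$ depends only on $\underline\sigma$ \cite{CCKK22}.
\end{itemize}

\end{document}
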